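# Detection Limits for the Eigenvalues of High-Dimensional Gaussian Unit Root Panels with Unknown Short-Run Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how weak a common factor can be and still be detected from the eigenvalues of the sample covariance matrix of a unit root panel in levels. We consider $n$ Gaussian series of length $T\asymp n$ that share an unknown short-run filter, taken from a bounded class. The innovation covariance matrix is the identity plus one spike of size $\theta$. The minimax detection boundary has exact order $n^{3/8}$. For $1\le\theta=o(n^{3/8})$, we construct a panel of independent series whose entire spectrum is asymptotically indistinguishable, in total variation, from that of a random walk panel containing the factor. For $\theta/n^{3/8}\to\infty$, a test based on a growing number of eigenvalue ratios is uniformly consistent. By comparison, the known normal limit for finitely many eigenvalues is unchanged when $\theta=o(n^{1/2})$, while the differenced data reveal a factor of sufficiently large constant size.

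**Keywords:** Detection boundary; separable covariance model; spurious factor; unit root; weak factor.

**JEL Classification:** C12, C32, C55.

## 1 Introduction

Large panels in economics and demography are often both persistent and cross-sectionally dependent. Their analysis usually begins with the eigenvalues of a sample covariance matrix, and a few large eigenvalues are read as evidence of common factors. Persistence alone, however, produces large eigenvalues. Zhang, Pan and Gao [15] prove a central limit theorem for these eigenvalues in unit root panels. Onatski and Wang [12] show that standard criteria mistake them for factors.

Zhang, Gao, Pan and Yang [13] study this phenomenon in the separable covariance model. They derive the joint limit of a fixed number of leading eigenvalues under an unknown short-run filter. From three eigenvalues they build a statistic $T_{uf}$ that separates a unit root panel from a factor model, and they give reasons for working in levels rather than differences. A procedure that classifies four panel structures is developed in [14]. He and Zhang [5] detect spurious factors through Hill plots of the spectrum, and Liu and Wang [10] obtain limit theorems for sample correlation matrices.

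For independent observations, the limits of eigenvalue methods are well understood. A spike of constant size separates from the bulk above the threshold of Baik, Ben Arous and Péché [1]. Below that threshold, Onatski, Moreira and Hallin [11] and Dobriban [2] show that the whole spectrum still carries information. Hoff [6] establishes limitations on detecting dependence along one direction of a data matrix when the covariance along the other is unknown. We are not aware of a sharp detection boundary for the setting of [13]. This leads to the following question: *if all eigenvalues in levels may be used, how weak a factor can be told apart from unknown short-run dynamics?*

We answer it for Gaussian panels with $T\asymp n$ and a single spike $\theta$ over an identity innovation covariance. The boundary is $\theta\asymp n^{3/8}$, with no logarithmic gap. Thus the approach of [13] can be extended to factors that are polynomially too weak to affect its limit theorem, but no function of the spectrum goes below $n^{3/8}$. The lower bound concerns all the eigenvalues jointly. Its main tool is a trace-norm bound on the Hessian of an arbitrary power function, derived from orthogonal invariance.

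Section 2 explains the exponent and Section 3 sets out the model. Section 4 gives the indistinguishable pair of panels, and Section 5 gives the matching test. Section 6 concludes. The Appendix contains the proofs.

## 2 Motivation

The discussion in this section is heuristic and is not used in the proofs.

### 2.1 The Trace Left by a Weak Factor

For random walks, the leading eigenvalues behave like
$$\log\lambda_k\approx\log\mu_k+\sqrt{2/n}\,\eta_k+(\theta/n)\,\xi_k^2,$$
where $\mu_k\propto k^{-2}$ and $\eta_k,\xi_k$ are independent standard normal variables. The mean of the last term is absorbed by the unknown long-run variance. Its fluctuation inflates the variance by the factor $1+\theta^2/n$, which $K$ eigenvalues can detect if $\theta^2/n\gg K^{-1/2}$.

The logarithmic spacing $2/k$ falls to the noise level at $k\asymp\sqrt n$. Taking $K\asymp\sqrt n$ suggests the boundary $n^{3/8}$.

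### 2.2 The Remaining Eigenvalues

This calculation ignores almost all of the spectrum, so a lower bound needs two further facts. The random displacements of the closely spaced eigenvalues must add no information of larger order. Their mean displacement, which varies with $k$, must also be reproducible by an admissible filter. Section 4 establishes both.

## 3 High-Dimensional Unit Root Model with a Weak Factor

Consider the $n$-dimensional series
$$\mathbf y_t=\mathbf y_{t-1}+\sum_{h\ge0}b_h\mathbf x_{t-h},\qquad t=1,\dots,T. \tag{3.1}$$
Fix $R>1$.

**Assumption 1 (Cross-Sectional Structure).** The $\mathbf x_t$ are i.i.d. $N(0,\Omega)$, where $\Omega=I_n+\ell\ell^\top$. The factor strength is $\theta=|\ell|^2$.

**Assumption 2 (Serial Correlation).** The real filter $b$ belongs to
$$\mathcal B=\Big\{b:\ \sum_h(1+h)|b_h|\le R,\quad \Big|\sum_hb_h\Big|\ge R^{-1}\Big\}.$$

**Assumption 3 (Dimensions).** $R^{-1}\le T/n\le R$.

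This is a Gaussian case of model (5.3) in [13], and Assumption 2 is a uniform version of their Assumption 7. The filter $b^\circ=(1,0,0,\dots)$ gives pure random walks. Throughout, $n$ is large, and the constants $c,C$ depend only on $R$ and on any indicated subscript.

Let $Y=(\mathbf y_1-\bar{\mathbf y},\dots,\mathbf y_T-\bar{\mathbf y})$ and $p=T-1$. We observe the $p$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $Y^\top Y/n$; the remaining eigenvalue is zero. Their law depends on $\ell$ only through $\theta$ and is denoted by $P_{\theta,b}$.

Write $f(\omega)=|\sum_hb_he^{ih\omega}|^2=\sum_h\gamma_he^{ih\omega}$. For $1\le j,k\le p$ put
$$\omega_k=\frac{\pi k}T,\qquad \mu_k=\frac1{4\sin^2(\omega_k/2)},\qquad U_{jk}=\sqrt{2/T}\,\sin(j\omega_k),\qquad M=\operatorname{diag}(\mu).$$
If $\Delta$ is the $p\times T$ differencing matrix, then demeaning is the map $\Delta^\top(\Delta\Delta^\top)^{-1}\Delta$, and $(\Delta\Delta^\top)^{-1}=UMU^\top$. Hence $P_{\theta,b}$ is the law of the spectrum of
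$$n^{-1}\Sigma_b^{1/2}Z\Omega Z^\top\Sigma_b^{1/2},\qquad \Sigma_b=M^{1/2}A_bM^{1/2},\qquad A_b=U^\top(\gamma_{i-j})U,$$
where $Z$ is a $p\times n$ standard Gaussian matrix. Let $\sigma^b$ be the decreasing vector of eigenvalues of $\Sigma_b$.

For a positive vector $\sigma$, put
$$W=ZZ^\top/n,\qquad S(\sigma)=\operatorname{diag}(\sigma)^{1/2}W\operatorname{diag}(\sigma)^{1/2},$$
and let $\mathcal W(\sigma)$ be the law of the spectrum of $S(\sigma)$. Then $P_{0,b}=\mathcal W(\sigma^b)$. Products and exponentials of vectors are taken entrywise.

Now draw $\ell\sim N(0,aI_n)$, so that $\theta\sim a\chi_n^2$, and let $\bar P_{a,b}$ be the resulting mixture. The matrix $Z\Omega^{1/2}$ has the law of $Z+\xi\ell^\top$, with $\xi\sim N(0,I_p)$ independent. Given $\xi$, its columns are i.i.d. $N(0,I+a\xi\xi^\top)$. This is the familiar duality between factors and loadings (see Lawrence [9]). It gives
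$$\bar P_{a,b}=\mathbb E\,\mathcal W(\sigma^be^{\delta}), \tag{3.2}$$
where $\delta=\delta(\xi)\ge0$ is defined by requiring $\sigma^b_ke^{\delta_k}$ to be the $k$-th eigenvalue of
$$\operatorname{diag}(\sigma^b)^{1/2}(I+a\xi\xi^\top)\operatorname{diag}(\sigma^b)^{1/2}. \tag{3.3}$$
By interlacing, $\sigma_k^be^{\delta_k}\le\sigma^b_{k-1}$ for $k\ge2$.

## 4 Asymptotic Indistinguishability of the Whole Spectrum

**Theorem 1.** *Let Assumptions 1 and 3 hold. For each $\theta\in[1,n^{3/8}]$ there is a filter $b^{(n,\theta)}\in\mathcal B$ such that*
$$\sum_h(1+h)\,|b^{(n,\theta)}_h-b_h^\circ|\le Cn^{-1/16} \tag{4.1}$$
*and*
$$d_{TV}\big(\bar P_{\theta/n,\,b^\circ},\,P_{0,\,b^{(n,\theta)}}\big)\le C\big(\theta/n^{3/8}\big)^{4/5}. \tag{4.2}$$
*Moreover, for every deterministic sequence $1\le\theta_n=o(n^{3/8})$,*
$$d_{TV}\big(P_{\theta_n,\,b^\circ},\,P_{0,\,b^{(n,\theta_n)}}\big)\to0. \tag{4.3}$$

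**Remark 1.** The first panel in (4.3) may have a factor of strength $n^{0.37}$. The second consists of independent series with almost white increments. No estimator of the number of factors that depends only on $\lambda_1,\dots,\lambda_p$ is consistent for both. The same obstruction applies to every larger model containing these two panels.

The main step replaces the random displacement $\delta$ by its mean.

**Proposition 1.** *Let Assumptions 1 and 3 hold, with $b=b^\circ$ and $a\ge1/(2n)$. Put $\bar\delta=\mathbb E\delta$. Then*
$$d_{TV}\big(\bar P_{a,b^\circ},\,\mathcal W(\mu e^{\bar\delta})\big)\le Ca^2n^{5/4}.$$

## 5 Inference on Weak Factors

Consider the hypotheses
$$H_0:\ \theta=0,\ b\in\mathcal B\qquad\text{versus}\qquad H_1:\ \theta\ge\theta_n,\ b\in\mathcal B. \tag{5.1}$$
The risk of a test is its largest type I error plus its largest type II error.

### 5.1 A Test Based on Many Eigenvalue Ratios

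Let $K$ be even with $n^{2/5}\le K=o(\sqrt n)$, and put $\varepsilon=K/\sqrt n$. Define
$$r_j=\sqrt n\,\log\frac{\lambda_{2j-1}/\mu_{2j-1}}{\lambda_{2j}/\mu_{2j}},\qquad Q=\sum_{j=1}^{K/2}\cos r_j .$$
Let $q_n$ be the mean of $Q$ under $P_{0,b^\circ}$, which involves no unknown parameter. We reject $H_0$ when
$$Q<q_n-t_n\sqrt K\qquad\text{or}\qquad|r_1|>\varepsilon^{-1/8}. \tag{5.2}$$
The first criterion detects the extra dispersion described in Section 2. The second covers stronger factors.

**Theorem 2.** *Let Assumptions 1–3 hold and let $K$ be as above. If $t_n\to\infty$ and $t_n=o\big(\sqrt K\min\{1,\theta_n^2/n\}\big)$, then the risk of (5.2) tends to zero.*

### 5.2 The Detection Boundary

Suitable $K$ and $t_n$ exist whenever $\theta_n/n^{3/8}\to\infty$: it suffices to let $\varepsilon\to0$ and $t_n\to\infty$ slowly. Together with (4.3), applied to $\max\{\theta_n,1\}$, this proves the following result.

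**Corollary 1.** *Under Assumptions 1–3, the infimum of the risk for (5.1) over all tests based on $\lambda_1,\dots,\lambda_p$ tends to $1$ if $\theta_n/n^{3/8}\to0$, and to $0$ if $\theta_n/n^{3/8}\to\infty$.*

**Remark 2.** For $\theta=o(\sqrt n)$, Theorem 2 of [13] gives the same normal limit as for $\theta=0$, and the limit of $T_{uf}$ is unchanged. That paper assigns such factors to the null hypothesis. Corollary 1 shows that those with $\theta\gg n^{3/8}$ can be separated from independence using the same sample covariance matrix.

**Remark 3.** Differenced data give a bounded threshold, as one expects from [1]. Under $H_0$, the largest eigenvalue of $p^{-1}\sum_{t=2}^T(\mathbf y_t-\mathbf y_{t-1})(\mathbf y_t-\mathbf y_{t-1})^\top$ is at most $R^2\|Z\|^2/p$, which is at most $C$ with probability tending to one. Under $H_1$, the quadratic form in the direction of $\ell$ is $(1+\theta)(\gamma_0+o_P(1))$. Here $\gamma_0\ge c$, since $f$ is uniformly Lipschitz and $f(0)\ge R^{-2}$. A large constant $\theta$ is therefore detectable.

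## 6 Conclusions and Discussion

In the Gaussian model of Section 3, the spectrum in levels detects a factor down to strength $n^{3/8}$ and no further. Onatski and Wang [12] advise comparing an analysis in levels with one in differences. Corollary 1 and Remark 3 quantify what is lost by relying on the eigenvalues in levels alone.

The results are minimax statements. The filter in Theorem 1 depends on $n$, and the lower bound does not cover a known filter. The test uses Gaussian innovations and $\Omega=I$ under the null. We have not determined the best power at $\theta\asymp n^{3/8}$, nor studied finite sample performance.

## Appendix: Proofs of Theoretical Results

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and trace norms. The rows of $Z$ are $z_l^\top$.

### Preliminary Results

We use three Gaussian facts.

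First, let $F$ be a square integrable function of $n$ i.i.d. $N(0,\Sigma)$ vectors. Let $\mathcal G(A)$ be its mean when $\Sigma$ is replaced by $\Sigma^{1/2}(I+A)\Sigma^{1/2}$. Then
$$\|\nabla^r\mathcal G(0)\|_F\le C_rn^{r/2}(\operatorname{Var}F)^{1/2},\qquad r\ge1. \tag{A.1}$$
Indeed, after whitening, the heat equation gives
$$\nabla^r\mathcal G(0)[A_1,\dots,A_r]=2^{-r}\big\langle\mathbb E(F\mathsf H_{2r}),\ \textstyle\bigotimes_i(A_i\otimes I_n)\big\rangle,$$
where $\mathsf H_{2r}$ is the Hermite tensor. Bessel's inequality gives $\|\mathbb E(F\mathsf H_{2r})\|_F^2\le(2r)!\operatorname{Var}F$, and the map $A\mapsto A\otimes I_n$ multiplies norms by $\sqrt n$. Integrating the case $r=1$ shows that this change of covariance costs at most $C\sqrt n\|A\|_F$ in total variation, and that
$$d_{TV}(\mathcal W(\sigma),\mathcal W(\sigma e^d))\le C\sqrt n\,|d|. \tag{A.2}$$

Second, let $\xi^s=s\xi+\sqrt{1-s^2}\,\xi'$, with $\xi'$ an independent copy of $\xi$. For functions with square integrable gradients,
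$$\operatorname{Cov}(F_1(\xi),F_2(\xi))=\int_0^1\mathbb E\langle\nabla F_1(\xi),\nabla F_2(\xi^s)\rangle\,ds .$$
This classical identity also implies the Poincaré inequality $\operatorname{Var}F_1\le\mathbb E|\nabla F_1|^2$.

Third, Koltchinskii and Lounici [8] show the following. For a Gaussian covariance matrix of norm one and trace at most $2L$, with $1\le L\le n$, the sample covariance error has operator norm at most $C\sqrt{L/n}$, both in mean and with probability at least $1-e^{-L}$. With $\Theta_L=\operatorname{diag}(\min\{1,L/l\})_{l\le p}$, this gives, in both senses,
$$\|\Theta_L(W-I)\Theta_L\|\le C\sqrt{L/n}. \tag{A.3}$$

**Definition 1.** A positive vector $\sigma$ is *regular at $k$* if the numbers $g_l=\sigma_l/(\sigma_l-\sigma_k)$, $l\ne k$, satisfy
$$0<g_l(k^2-l^2)\le Ck^2,\qquad\Big|\sum_{|l-k|\ge j}g_l\Big|\le Ck\quad\text{for all }j\ge1.$$

**Lemma 1.** *(a) The vector $\mu$ is regular at each $k\le T/2$.*

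*(b) For $b\in\mathcal B$ we have $\sigma^b=f(0)\mu e^h$, where $h_l\le C$ for all $l$, and $|h_l-h_{l-1}|\le C/n$ for $l\le n^{3/4}$, with $h_0=0$.*

*(c) Let $k\le\sqrt n$ and let $c_0$ be a small constant. Suppose that a vector $h$ satisfies $|h_l-h_k|\le c_0|l-k|^{1/2}/k$ for $l\le2k$, $h_l-h_k\le c_0$ for $l\le n^{3/4}$, and $h_l-h_k\le C$ for all $l$. Then $\mu e^h$ is regular at $k$. In particular, so is $\sigma^b$.*

*Proof.* (a) Put $\nu_l=1/\mu_l$. Then $g_l=\nu_k/(\nu_k-\nu_l)$ and $|\nu_k-\nu_l|\asymp|k^2-l^2|/T^2$. For $j<k$, the bound $|\nu_{k+j}+\nu_{k-j}-2\nu_k|\le Cj^2/T^2$ gives $g_{k+j}+g_{k-j}=O(1)$. Also $\sum_{l\ge2k}|g_l|\le Ck$.

(b) The first claim follows from $A_b\le R^2I$. Extend $U_{jk}$ to all integers $j$. Since $\sum_j\gamma_{i-j}U_{jk}=f(\omega_k)U_{ik}$, we have
$$A_b=\operatorname{diag}(f(\omega_k))+E,\qquad E_{lk}=-\sum_{i\in[1,p]}\sum_{j\notin[1,p]}U_{il}\gamma_{i-j}U_{jk}. \tag{A.4}$$
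As $\sum|h\gamma_h|\le C$, the function $f$ is Lipschitz and $|E_{lk}|\le C/T$.

Put $s_l=\mu_lf(\omega_l)$. Fix $k\le n^{3/4}$ and $x=s_k(1\pm C_1/T)$. For $l\le n^{7/8}$,
$$\log(s_l/x)=\log(\mu_l/\mu_k)+O\big((|l-k|+C_1)/T\big),$$
and for larger $l$ we have $s_l\le x/2$. Hence, for $l\ne k$, the difference $s_l-x$ has the sign of $k-l$, and $\mu_l/|s_l-x|\le Ck^2/|k^2-l^2|$. With $D=|\operatorname{diag}(s)-x|$, it follows that
$$\|D^{-1/2}M^{1/2}EM^{1/2}D^{-1/2}\|_F\le\frac CT\sum_l\frac{\mu_l}{|s_l-x|}\le\frac{Ck\log(2k)}T+\frac C{C_1}<1$$
for large $C_1$. Thus $\Sigma_b-x$ and $\operatorname{diag}(s)-x$ have the same inertia. This gives $\sigma_k^b=s_k(1+O(1/T))$, which proves (b).

(c) For $l\ge2k$ we have $\sigma_l/\sigma_k\le\min\{1/2,Ck^2/l^2\}$. For $l<2k$, write $g_l=(1-e^{-x})^{-1}$ with $x=\log(\sigma_l/\sigma_k)$. The derivative in $x$ is at most $x^{-2}$ in modulus, and $|\log(\mu_l/\mu_k)|\ge c|l-k|/k$. So the perturbation $h$ preserves the sign of $g_l$ and changes its value by $O(k|l-k|^{-3/2})$. These changes sum to $O(k)$. ∎

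Let $v_k$ be the unit eigenvectors of (3.3). Let $V$ have rows $(\sigma_k^be^{\delta_k})^{-1/2}v_k^\top\operatorname{diag}(\sigma^b)^{1/2}$, and put $\zeta=V\xi$. Since $V(I+a\xi\xi^\top)V^\top=I$, we have $\|V\|\le1$. First-order perturbation gives
$$\partial\delta_k/\partial a=\zeta_k^2,\qquad\partial\delta/\partial\xi=2a\operatorname{diag}(\zeta)V. \tag{A.5}$$
Let $G$ have bounded first and second derivatives on the relevant range. For deterministic $x$ and $t\in[0,1]$, the covariance identity yields
$$\big|\mathbb E\langle\delta-\mathbb E\delta,\nabla G(x+t\delta)\rangle\big|\le4a^2\sup_s\mathbb E\big\|\operatorname{diag}(\zeta)\,\nabla^2G(x+t\delta)\operatorname{diag}(\zeta^s)\big\|_*, \tag{A.6}$$
where $\zeta^s=\zeta(\xi^s)$.

**Lemma 2.** *Suppose that $b=b^\circ$ and $k\le T/2$, or that $b\in\mathcal B$ and $k\le\sqrt n$. For all $a>0$ and fixed $q\ge1$,*
$$\|\zeta_k\|_{L^q}\le C_q,\qquad\|\delta_k\|_{L^q}\le C_qa,\qquad\|\delta_k-a\xi_k^2\|_{L^q}\le C_qa^2k.$$
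*If $b=b^\circ$ and $a\ge1/(2n)$, the first bound holds for every $k\le p$.*

*Proof.* Rescale $\sigma=\sigma^b$ so that $\sigma_k=1$. The eigenvalue $x=e^{\delta_k}$ satisfies
$$a\sum_l\frac{\sigma_l\xi_l^2}{x-\sigma_l}=1,\qquad\zeta_k^{-2}=a^2\sum_l\frac{x\sigma_l\xi_l^2}{(x-\sigma_l)^2}. \tag{A.7}$$
For $k\ge2$, keep a fixed number of terms nearest to $k$ in the second sum. Interlacing gives $\zeta_k^2\le C_q/(a^2k^2\chi)$, where $\chi$ is chi-square with as many degrees of freedom as the moment $q$ requires. This proves the last assertion for $k>T/2$.

In the other cases $\sigma$ is regular at $k$. Therefore
$$\Lambda=1+\xi_k^2+k^{-1}\Big|\sum_{l\ne k}g_l\xi_l^2\Big|+k^{-2}\sum_{l\ne k}g_l^2\xi_l^2$$
has bounded moments of each order. For $|x-1|\le c/k$,
$$\frac{\sigma_l}{\sigma_l-x}=\frac{g_l}{x-(x-1)g_l}=\frac{g_l}x+O(|x-1|g_l^2). \tag{A.8}$$
In this range the first equation in (A.7) reads $a\xi_k^2/(x-1)=1+O(ak\Lambda)$.

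If $ak\Lambda$ is below a small constant, it follows that $\delta_k=a\xi_k^2+O(a^2k\Lambda^2)$ and $\zeta_k^2\le4\xi_k^2$. Otherwise $\zeta_k^2\le C_q\Lambda^2/\chi$ for $k\ge2$. For $k=1$ we always have $\zeta_1^2\le\sum_l\sigma_l\xi_l^2$.

Hence $\zeta_k^2\le\Lambda'$ for all $a$, where $\Lambda'\ge\xi_k^2$ is bounded in $L^{2q}$. By (A.5), $\delta_k\le a\Lambda'$. When $ak\Lambda$ is not small, this gives $|\delta_k-a\xi_k^2|\le Ca^2k\Lambda\Lambda'$. ∎

### Proof of Proposition 1

Let $|F|\le1$ be a function of the spectrum, and put $G(x)=\int F\,d\mathcal W(e^x)$.

Partition $\{1,\dots,p\}$ into consecutive blocks $J$. Indices up to $C_0\sqrt n$ form singletons. A later block starting at $k$ has size $|J|\asymp(k/\sqrt n)^{4/3}$, and $C_0$ is chosen so that this size is at least $8$. Then
$$\sum_J|J|^{1/8}\le C\sqrt n+C\sum_{k>\sqrt n}(k/\sqrt n)^{-7/6}\le C\sqrt n. \tag{A.9}$$

**Lemma 3.** *Suppose that $\mu_k\le e^{x_k}\le\mu_{k-1}$ for $k\ge2$. There are numbers $\tau_J\ge0$ with $\sum_J\tau_J^2\le C$ such that the rows of $\nabla^2G(x)$ indexed by $J$ form a matrix of trace norm at most $Cn\tau_J$.*

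*Proof.* For $k\in J$ write $e^{x_k}=s_J(1+B_{kk}/\sqrt n)$, where $s_J$ is the block average. The diagonal matrix $B=\bigoplus B_J$ satisfies
$$\operatorname{tr}B_J=0,\qquad\|B_J\|\le C\sqrt n\,|J|/\min J\le C|J|^{1/4}=o(\sqrt n)$$
on the larger blocks, and $B_J=0$ on singletons.

For a block diagonal symmetric matrix $A$, let $\mathcal G(A)$ be the mean of $F$ under the population covariance $\bigoplus s_J(I+A_J/\sqrt n)$. By (A.1), the tensors $\mathsf D_r=\nabla^r\mathcal G(B)$ have bounded Hilbert–Schmidt norm for $1\le r\le4$. Restrict the first argument of each to block $J$, and let $\tau_J^2$ be the sum of the four squared norms. Then $\sum\tau_J^2\le C$.

Let $H=(\mathsf D_2[e_ke_k^\top,e_le_l^\top])_{k\in J,\,l\le p}$. By the chain rule, the matrix in the lemma equals $nH$, up to bounded diagonal factors on both sides, plus a diagonal term from $\mathsf D_1$. That term has trace norm at most $C\sqrt{n|J|}\,\tau_J\le Cn\tau_J$. It thus suffices to prove $\|H\|_*\le C\tau_J$. This is immediate for singletons, so let $m=|J|\ge8$.

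The group $SO(m)$ acts by conjugation on block $J$, and hence on tensors. Let $\Pi$ denote averaging over the group, and let $\partial_{kl}$ be the action of the generator $e_ke_l^\top-e_le_k^\top$. On the irreducible representation with highest weight $(w_i)$, the Casimir operator $-\sum_{k<l}\partial_{kl}^2$ acts as $\sum_iw_i(w_i+m-2i)$ (see [3]). This is at least $m-1$ unless the representation is trivial. So every tensor $\mathsf D$ satisfies
$$\|\mathsf D-\Pi\mathsf D\|_F^2\le\frac1{m-1}\sum_{k<l}\|\partial_{kl}\mathsf D\|_F^2. \tag{A.10}$$

Since $F$ depends only on the spectrum, $\mathcal G$ is invariant. Differentiating this invariance gives
$$\partial_{kl}\mathsf D_r=\mathsf D_{r+1}[B^{kl}],\qquad B^{kl}=(B_{ll}-B_{kk})(e_ke_l^\top+e_le_k^\top),$$
where brackets denote insertion into one argument. The matrices $B^{kl}$ are mutually orthogonal and have norms $O(m^{1/4})$. By (A.10),
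$$\|\mathsf D_3-\Pi\mathsf D_3\|_F\le Cm^{-1/4}\tau_J .$$

Next put $\mathsf D=\mathsf D_2-(\Pi\mathsf D_3)[B_J]$. Then $\partial_{kl}\mathsf D=(\mathsf D_3-\Pi\mathsf D_3)[B^{kl}]$. Also $\Pi\mathsf D=\Pi\mathsf D_2$, because the conjugates of $B_J$ average to zero. A second application of (A.10) gives
$$\big\|\mathsf D_2-\Pi\mathsf D_2-(\Pi\mathsf D_3)[B_J]\big\|_F\le Cm^{-1/2}\tau_J. \tag{A.11}$$

Invariant polynomials of a symmetric matrix are polynomials in the traces of its powers. The forms associated with $\Pi\mathsf D_2$ and $\Pi\mathsf D_3$ are therefore
$$\beta\operatorname{tr}A_J^2+F_2(A)\qquad\text{and}\qquad\alpha\operatorname{tr}A_J^3+F_1(A)\operatorname{tr}A_J^2+F_3(A),$$
where $F_i$ is a form of degree $i$ in $\operatorname{tr}A_J$ and the other blocks. The monomials $A_{ij}^2$ and $A_{ij}A_{jk}A_{ki}$ with distinct indices in $J$ number of order $m^2$ and $m^3$. Their coefficients give $|\beta|\le C\tau_J/m$ and $|\alpha|\le C\tau_J/m^{3/2}$. Since $\operatorname{tr}B_J=0$, the form associated with $(\Pi\mathsf D_3)[B_J]$ is
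$$\alpha\operatorname{tr}(B_JA_J^2)+\tfrac23F_1(A)\operatorname{tr}(B_JA_J).$$

By (A.11), $H$ is thus a sum of three matrices with $m$ rows:

- a diagonal matrix with entries $\beta+\alpha B_{kk}=O(\tau_J/m)$;
- a matrix whose columns lie in the span of the constant vector and $(B_{kk})_{k\in J}$;
- a matrix of Hilbert–Schmidt norm $O(\tau_J/\sqrt m)$.

The first and third have trace norm $O(\tau_J)$. The second has rank at most two, and its Hilbert–Schmidt norm is $O(\tau_J)$ because $\|H\|_F\le\tau_J$. ∎

We now prove the proposition. The path $x_t=\log\mu+(1-t)\bar\delta+t\delta$ satisfies the hypothesis of Lemma 3, by interlacing. The derivative of $\mathbb EG(x_t)$ is bounded by (A.6).

Let $\mathsf P_u$ be the coordinate projection onto $\{k:|\zeta_k|>u\}$, and let $N(u)$ count the blocks meeting this set. Define $\mathsf P_v^s$ and $N^s(v)$ in the same way from $\zeta^s$. Lemma 3, the Cauchy–Schwarz inequality and the symmetry of the Hessian give
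$$\|\mathsf P_u\nabla^2G(x_t)\mathsf P_v^s\|_*\le Cn\min\{N(u),N^s(v)\}^{1/2}\le Cn\,N(u)^{1/4}N^s(v)^{1/4}.$$
By Lemma 2 with $q=64$ and (A.9),
$$\mathbb EN(u)\le\sum_J\min\{1,C|J|(1+u)^{-64}\}\le C\sqrt n\,(1+u)^{-8}.$$
Finally, $\operatorname{diag}(|\zeta_k|)=\int_0^\infty\mathsf P_u\,du$, and signs do not affect the trace norm. The right side of (A.6) is therefore at most
$$Ca^2n\Big(\int_0^\infty(\mathbb EN(u))^{1/4}du\Big)^2\le Ca^2n^{5/4}.$$
Integrating over $t$ and taking the supremum over $F$ completes the proof. ∎

### Proof of Theorem 1

Put $a=\theta/n\in[n^{-1},n^{-5/8}]$. We first show that $\bar\delta$ is close to a smooth function of frequency.

**Lemma 4.** *There is an even, $2\pi$-periodic, absolutely continuous function $\varphi$ such that*
$$\|\varphi\|_{L^2}^2\le Ca/n,\qquad\|\varphi'\|_{L^2}^2\le Ca^3n,\qquad\sum_k(\bar\delta_k-\varphi(\omega_k))^2\le Ca^{8/5}.$$

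*Proof.* Let $(\eta_j)_{j\in\mathbb Z}$ be i.i.d. standard normal. For $0<u<1$ define, by symmetric summation,
$$\Xi(u)=\sum_j\frac{\eta_j^2}{j+u}=\frac{\eta_0^2}u-\frac{\eta_{-1}^2}{1-u}+\Xi_0(u).$$
The variable $\Lambda=1+\eta_0^2+\eta_{-1}^2+\sup_u(|\Xi_0|+|\Xi_0'|)$ has all moments. The function $\Xi$ decreases from $+\infty$ to $-\infty$, and $|\Xi'|\ge c\chi$ for a variable $\chi\sim\chi^2_{10}$.

For $y\ge0$ let $\rho(y)$ solve $\Xi(\rho)=y$, and put $\psi(y)=\mathbb E\,y\rho(y)$. We have $y\rho\le\Lambda$, and $y\rho\to\eta_0^2$ as $y\to\infty$. Moreover,
$$(y\rho)'=\big(\rho|\Xi'(\rho)|-\Xi(\rho)\big)/|\Xi'(\rho)|.$$
If $y\ge4\Lambda$, the numerator is $O(\Lambda)$ because the terms in $\eta_0^2$ cancel. The denominator is then at least $\eta_0^2/\rho^2\ge y^2/(2\Lambda)$. If $y<4\Lambda$, then $|(y\rho)'|\le1+C\Lambda/\chi$. Therefore
$$0\le\psi(y)\le C\min\{1,y\},\qquad\psi(\infty)=1,\qquad|\psi'(y)|\le C/(1+y^2).$$

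Put $\kappa=\pi/(aT)\le C$ and $\varphi(\omega)=a\psi(\kappa|\cot(\omega/2)|)$. Then $\varphi(0)=a$, and on $(0,\pi)$,
$$|\varphi|\le Ca\min\{1,\kappa/\omega\},\qquad|\varphi'|\le Ca\kappa/(\kappa^2+\omega^2).$$
This gives the two $L^2$ bounds. With Lemma 2 it also gives
$$|\bar\delta_k-\varphi(\omega_k)|\le Ca^2k,\qquad k\le a^{-4/5}. \tag{A.12}$$

For larger $k$, extend $\mu_s$ to real $s$ by its formula, and write $\mu_ke^{\delta_k}=\mu_{k-u_k}$ with $u_k\in(0,1)$. Put $y(s)=\kappa\cot(\pi s/2T)$. We use the identity
$$\frac{\mu_j}{\mu_s-\mu_j}=\frac12\tan\frac{\pi s}{2T}\Big(\cot\frac{\pi(j-s)}{2T}+\cot\frac{\pi(-j-s)}{2T}\Big).$$
It turns (A.7) into $\Xi^{(k)}(u_k)=y(k-u_k)$, where
$$\Xi^{(k)}(u)=\frac\pi{2T}\sum_{0<|j|<T}\xi_{|j|}^2\cot\frac{\pi(j-k+u)}{2T}.$$

Let $k_*=\min\{k,T-k\}$, and couple $\eta_j=\xi_{k+j}$ for $|j|<k_*$, with the other $\eta_j$ independent of $\xi$. Suppose that $k_*\ge2$. The mean of $\Xi(u)$ is $\pi\cot\pi u$. The mean of $\Xi^{(k)}(u)$ is the same, apart from the omitted terms $j=0,T$, which are $O(1/k_*)$.

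The centered difference is a linear combination of independent centered squares. A matched pair of terms contributes a coefficient $O(1/T)$. Every other term lies at some distance $i\ge k_*$ from the pole, measured modulo $2T$ in $\Xi^{(k)}$, and contributes $O(1/i)$. The same bounds hold for derivatives in $u$. The Sobolev inequality on $[0,1]$ now gives
$$\mathbb E\sup_u|\Xi^{(k)}(u)-\Xi(u)|^2\le C/k_*.$$
Also $|y(k-u)-y(k)|\le C/(ak^2)$. Using $|\Xi'|\ge c\chi$, we obtain
$$\mathbb E|u_k-\rho(y(k))|\le C\big(k_*^{-1/2}+1/(ak^2)\big).$$
This bound is trivial when $k_*=1$.

Finally, $\delta_k=a\int_{k-u_k}^ky(s)\,ds=ay(k)u_k+O(k^{-2})$ and $ay(k)\le Ck_*/k^2$. Hence
$$|\bar\delta_k-\varphi(\omega_k)|\le C\big(k^{-3/2}+1/(ak^3)\big)\le Ck^{-3/2},\qquad k>a^{-4/5}. \tag{A.13}$$
The squares of (A.12) and (A.13) each sum to $O(a^{8/5})$. ∎

*Construction of the filter.* Let $\varphi_L$ be the Fourier partial sum of $\varphi$ of degree $L=\lfloor n^{3/4}\rfloor$, and set $f=1+\varphi_L$. Lemma 4 and the Cauchy–Schwarz inequality give
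$$\sum_h|\hat\varphi_h|\le Ca,\qquad\sum_h|h|\hat\varphi_h^2\le Ca^2,\qquad\sum_{|h|\le L}|h\hat\varphi_h|\le C(La^3n)^{1/2}\le Cn^{-1/16}.$$
For the first bound, split the sum at $|h|=an$.

Thus $\log f=\sum c_he^{ih\omega}$ has norm $O(n^{-1/16})$ in the Banach algebra with norm $\sum(1+|h|)|c_h|$. Define $b=b^{(n,\theta)}$ by
$$\sum_hb_hz^h=\exp\Big(c_0/2+\sum_{h\ge1}c_hz^h\Big).$$
This real filter has spectral function $f$ and satisfies (4.1). In particular, it lies in $\mathcal B$.

*Proof of (4.2).* Since $\gamma_h=0$ for $|h|>L$, only $j\in[-p,-1]\cup[T+1,T+p]$ contribute to (A.4). The corresponding rows $(U_{jk})_k$ are, up to sign, two copies of the rows of $U$. Hence $\|E\|_F^2\le C\sum|h|\gamma_h^2\le Ca^2$. Deleting $E$ therefore changes $P_{0,b}$ by at most $C\sqrt n\,a$ in total variation.

Apply the inequality $\sum_kg(\omega_k)^2\le C(T\|g\|_{L^2}^2+T^{-1}\|g'\|_{L^2}^2)$ to $g=\varphi-\varphi_L$, and use $\log f=\varphi_L+O(a^2)$. This gives
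$$\sum_k(\log f(\omega_k)-\varphi(\omega_k))^2\le C(na^4+a^3\sqrt n).$$
By Proposition 1, Lemma 4 and (A.2), the distance in (4.2) is at most
$$C\big(a^2n^{5/4}+\sqrt n\,a^{4/5}+\sqrt n\,a+na^2+a^{3/2}n^{3/4}\big)\le C(an^{5/8})^{4/5}.$$

*Proof of (4.3).* Fix $u\in\mathbb R$ and replace $a$ by $ae^{u/\sqrt n}$, keeping the same filter $b$. By (A.5) and Lemma 2, $\bar\delta$ moves by $O(a)$ in Euclidean norm. The preceding argument therefore gives
$$d_{TV}(\bar P_{ae^{u/\sqrt n},b^\circ},P_{0,b})\to0 .$$

For arbitrary events $\mathcal A_n$, put
$$H_n(t)=P_{\theta_ne^{t/\sqrt n},b^\circ}(\mathcal A_n)-P_{0,b}(\mathcal A_n).$$
Changing $\theta$ only rescales one $p$-dimensional Gaussian column, so the functions $H_n$ are uniformly Lipschitz. We have just shown that $\mathbb EH_n(u+\sqrt n\log(\chi_n^2/n))\to0$ for each $u$.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging locally uniformly. Any such limit is bounded and has zero convolution with $N(0,2)$, so it vanishes. Thus $H_n(0)\to0$, which proves (4.3). ∎

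### Proof of Theorem 2

Write $Q(\sigma)$ for the statistic computed from $S=S(\sigma)$, and put $\Sigma=\operatorname{diag}(\sigma)$. Take a singular value decomposition and define $w_k$ by
$$\Sigma^{1/2}Z/\sqrt n=\sum_k\sqrt{\lambda_k}\,v_ku_k^\top,\qquad w_k=\Sigma^{1/2}v_k/\sqrt{\lambda_k}.$$
Let $K'=\lfloor n^{3/4}\rfloor$. Let $\mathcal E$ be the event that (A.3) holds for $L=K$ and $L=K'$, so that $\mathbb P(\mathcal E)\to1$. The first lemma removes the unknown filter.

**Lemma 5.** *Let $d$ be supported on $[1,2K]$ with $\max|d_l|\le\sqrt{K/n}$. Suppose that $h_0=0$, that $|h_l-h_{l-1}|\le C/n$ for $l\le2K$, that $|h_l|\le Cn^{-1/4}$ for $l\le K'$, and that $h_l\le C$ for all $l$. Then, on $\mathcal E$,*
$$|Q(\mu e^{d+h})-Q(\mu e^d)|\le C\sqrt K .$$
*For both population vectors, $|w_k|=1+o(1)$ on $\mathcal E$, uniformly in $k\le K$.*

*Proof.* Consider $\sigma=\mu e^d(1-t+te^h)$ for $t\in[0,1]$. On $\mathcal E$,
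$$\pm(S-\Sigma)\le C\sqrt{K/n}\,\Sigma\Theta_K^{-2}.$$
For $l\le2K$ we have $\sigma_l=\mu_l(1+O(\sqrt{K/n}))$. For $l>2K$ we have $\sigma_l\le\mu_K/3$ and $\sigma_ll^2/K^2\le C\mu_K$. It follows that, for $k\le K$,
$$\lambda_k=\mu_k\big(1+O(\sqrt{K/n})\big),\qquad|w_k|=1+o(1),\qquad|\Theta_K^{-1}w_k|\le C.$$

The eigenvalue equation reads $((W-I)w_k)_l=(\lambda_k-\sigma_l)v_{kl}/\sqrt{\lambda_k\sigma_l}$. Also $|\Theta_L(W-I)w_k|^2\le CL/n$ for $L=K,K'$. The quantity $|\lambda_k-\sigma_l|/\sqrt{\lambda_k\sigma_l}$ is at least $c|k-l|/K-C\sqrt{K/n}$ for $l\le2K$, and at least $c(l/K)\sqrt{\mu_l/\sigma_l}$ for $l>2K$. Therefore
$$\sum_{l\le2K}(k-l)^2v_{kl}^2\le\frac{CK^3}n,\qquad\sum_{l>2K}\frac{\mu_l}{\sigma_l}v_{kl}^2\le\frac{CK}n,\qquad\sum_{l>K'}\frac{\mu_l}{\sigma_l}v_{kl}^2\le\frac{CK^2}{nK'}.$$

For almost every $t$, $\partial_t\log\lambda_k=\sum_lv_{kl}^2s_l$, where $s_l=\partial_t\log\sigma_l$. On the ranges $l\le2K$, $2K<l\le K'$ and $l>K'$, the difference $|s_l-s_k|$ is at most $C|l-k|/n$, $Cn^{-1/4}$ and $C\mu_l/\sigma_l$ respectively. Since $K\le\sqrt n$, we get $\partial_t\log\lambda_k=s_k+O(n^{-3/4})$.

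Each $r_j$ thus moves by $O(n^{-1/4})$ along the path. The claim follows from $Kn^{-1/4}\le\sqrt K$. ∎

The next lemma is related to the relative perturbation theory of Jirak and Wahl [7], which is governed by $\sum_l|g_l|\asymp k\log(2k)$. Using the signs of the $g_l$ removes the logarithm.

**Lemma 6.** *If $\sigma$ is regular at $k=o(\sqrt n)$, then $\lambda_k/S_{kk}=1+O_P(k/n)$. With a suitable choice of sign, $|u_k-z_k/\sqrt n|=o_P(1)$.*

*Proof.* Rescale so that $\sigma_k=1$. Starting from $B=0$, add the matrices $\sigma_lz_lz_l^\top/n$, $l\ne k$, in decreasing order of $j=|l-k|$. We track $N=B(B-I)^{-1}$. At one step put
$$y=(I-N)z_l/\sqrt n,\qquad q=z_l^\top(I-N)z_l/n .$$
The Sherman–Morrison formula gives
$$N^+=N+\frac{g_l}{1+g_l(q-1)}\,yy^\top .$$
By the determinant lemma and interlacing, the number of eigenvalues of $B$ above $1$ increases exactly when $\sigma_lq-1=(\sigma_l-1)(1+g_l(q-1))$ is positive.

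Let $\vartheta=(\sqrt n/k)^{1/4}$, so that $\vartheta\to\infty$ and $\vartheta\le n^{1/8}$. At each step $z_l$ is independent of $N$. By sixteenth moments, the inequalities
$$|z_l^\top N^iz_l-\operatorname{tr}N^i|\le\vartheta j^{1/8}\|N^i\|_F,\qquad i=0,1,2,3,$$
fail at that step with probability at most $C\vartheta^{-16}j^{-2}$. They therefore hold at all steps with probability tending to one.

On this event we show by induction that, before each step at distance $j$,
$$|\operatorname{tr}N|\le C_2k,\qquad\|N\|_F^2\le C_2k^2j^{-1/2}. \tag{A.14}$$
Recall that $|g_l|\le C\min\{k/j,k^2/j^2\}$ and $j\le Rn$. Under (A.14), uniformly in $j$,
$$q-1=O(\vartheta j^{1/8}n^{-1/2}),\qquad|y|^2=1+o(j^{-1/8}),\qquad y^\top Ny=O\big(\vartheta(k+k^3j^{-5/8})/n\big).$$
In particular $g_l(q-1)=o(j^{-1/8})$, and so
$$\operatorname{tr}N^+-\operatorname{tr}N=g_l+o(kj^{-9/8}),\qquad\|N^+\|_F^2-\|N\|_F^2\le2g_l^2+o(k^2j^{-3/2}).$$
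Only the $o(\cdot)$ terms depend on $C_2$. Summing over the steps and using regularity closes the induction for large $C_2$.

The final matrix $B$ has exactly $k-1$ eigenvalues above $1$, and $|\operatorname{tr}N|+\|N\|_F\le Ck$. It thus has no eigenvalue in the interval $|x-1|\le c/k$. Put $N(x)=B(B-x)^{-1}$. The expansion (A.8), applied to the eigenvalues of $B$, shows that $z_k^\top N(x)z_k$ and $|N(x)z_k|$ are $O_P(k)$ uniformly on this interval.

The eigenvalues of $B+z_kz_k^\top/n$ in the interval are the solutions of
$$x=S_{kk}-z_k^\top N(x)z_k/n .$$
Since $S_{kk}=1+o_P(1/k)$, there is a solution $S_{kk}+O_P(k/n)$ with probability tending to one. By interlacing it is $\lambda_k$. Its eigenvector is proportional to $(I-N(\lambda_k))z_k$, which gives the second claim. ∎

Set $a_*=n^{-1/2}\varepsilon^{-1/4}$. For $b\in\mathcal B$ and $0\le a\le a_*$, define
$$d_l=(\delta_l-a)\mathbf 1\{l\le2K\}.$$
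Since $\varepsilon\ge n^{-1/10}$, Lemma 2 gives $\max|d_l|\le\sqrt{K/n}$ with probability tending to one. Let $Q_0$ be the statistic $Q$ with each $\lambda_k$ replaced by $S_{kk}$.

**Lemma 7.** *At $\sigma=\mu e^{td}$, uniformly in $t\in[0,1]$, $a\le a_*$ and $b\in\mathcal B$,*
$$\operatorname{Var}(Q\mid\xi)+\operatorname{Var}(Q_0\mid\xi)\le CK,\qquad\mathbb E\operatorname{Var}(Q-Q_0\mid\xi)=o(K),\qquad\mathbb E|Q-Q_0|=o(K).$$

*Proof.* Put $\hat z_k=\sqrt n\,z_k/|z_k|^2$. Differentiation in $Z$ gives
$$\nabla Q=2\sum_{k\le K}s_kw_ku_k^\top,\qquad\nabla Q_0=2\sum_{k\le K}s_k^0e_k\hat z_k^\top,$$
where $s_{2j}=-s_{2j-1}=\sin r_j$, and $s_k^0$ is the analogue for $Q_0$. The $u_k$ are orthonormal, as are the $e_k$. Hence $\|\nabla Q\|_F^2\le4\sum|w_k|^2$, $\|\nabla Q_0\|_F^2\le4\sum|\hat z_k|^2$, and
$$\|\nabla(Q-Q_0)\|_F^2\le8\sum_{k\le K}\big(|s_kw_k-s_k^0e_k|^2+|u_k-\hat z_k|^2\big). \tag{A.15}$$

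Let $\varsigma$ be the least singular value of the first $2K$ rows of $Z/\sqrt n$. Since $d_l\ge-1$, we have $\lambda_k\ge c\varsigma^2\mu_{2K}$. The part of $w_k$ beyond coordinate $2K$ therefore has norm at most $C/\varsigma$. The identity $w_k^\top Ww_k=1$ then gives
$$|w_k|\le C(1+\|W\|^{1/2})(1+\varsigma^{-2}).$$
This bound is free of $\xi$ and has bounded moments of each order, by the standard Gaussian singular value estimates in [4, Section 10]. The Poincaré inequality gives the first claim.

Now take any sequence of parameters and indices $k\le K$. By Lemma 2, the first condition of Lemma 1(c) fails for $td$ with probability at most $C(aK)^4\sum_jj^{-2}\to0$. The other conditions hold when $\max|d_l|\le\sqrt{K/n}$. Lemma 6 therefore gives
$$\sqrt n\log(\lambda_k/S_{kk})\to0,\qquad|u_k-\hat z_k|\to0$$
in probability.

The $k$-th entry of $w_k$ is $\sigma_kz_k^\top u_k/(\sqrt n\lambda_k)$, which tends to $1$. Lemma 5 gives $|w_k|\to1$, so $|w_k-e_k|\to0$ in probability. By uniform integrability, the summands in (A.15) and in $Q-Q_0$ tend to zero in $L^1$, uniformly in $k$. This proves the other two claims. ∎

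We first prove consistency under the mixtures $\bar P_{a,b}$, and then pass to fixed $\theta$.

*Step 1: reduction.* Let $0\le a\le a_*$. By Lemma 1(b), $\sigma^be^\delta$ is proportional to $\mu e^{d+h'}$, where
$$h'_l=h_l+(\delta_l-a)\mathbf 1\{l>2K\}.$$
Interlacing gives $\delta_l\le C/K$ for $2K<l\le K'$, and $h'_l\le C$ for all $l$. The statistic $Q$ is scale invariant. By (3.2) and Lemmas 5 and 7,
$$Q=G(d)+O_P(\sqrt K),\qquad G(d):=\mathbb E_ZQ(\mu e^d). \tag{A.16}$$
Under $H_0$ we have $d=0$ and $G(0)=q_n$. So the first criterion in (5.2) has vanishing size.

*Step 2: the fall in the mean.* Direct calculation gives
$$G_0(d):=\mathbb E_ZQ_0(\mu e^d)=c_n\sum_j\cos\big(\sqrt n(d_{2j-1}-d_{2j})\big),\qquad c_n\to e^{-2}.$$
By Lemma 2, each argument differs from $\sqrt n\,a(\xi_{2j-1}^2-\xi_{2j}^2)$ by $O(\sqrt n\,a^2K)=o(\min\{1,\sqrt n\,a\})$ in $L^2$. The function $\sqrt{1-\cos x}$ is Lipschitz, and $\mathbb E\cos(t(\xi_1^2-\xi_2^2))=(1+4t^2)^{-1/2}$. Hence
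$$G_0(0)-\mathbb EG_0(d)\ge cK\min\{1,na^2\}. \tag{A.17}$$

Put $G_1=G-G_0$, viewed as a function of $2K$ coordinates. If $na^2\ge1$, Lemma 7 gives $\mathbb EG_1(d)-G_1(0)=o(K)$. If $na^2<1$, write
$$\mathbb EG_1(d)-G_1(0)=\int_0^1\Big(\langle\mathbb Ed,\mathbb E\nabla G_1(td)\rangle+\mathbb E\langle d-\mathbb Ed,\nabla G_1(td)\rangle\Big)dt .$$
Since $Q-Q_0$ is a fixed function of $S$, (A.1) and Lemma 7 give
$$|\nabla G_1(td)|\le C\sqrt{nK},\qquad\mathbb E\|\nabla^2G_1(td)\|_F^2=o(n^2K).$$

Lemma 2 gives $|\mathbb Ed|\le Ca^2K^{3/2}$, so the first term is $O(\varepsilon na^2K)$. For the second, use (A.6) and Hölder's inequality for Schatten norms, with exponents $(4,2,4)$. As $\mathbb E\sum_{k\le2K}\zeta_k^4\le CK$, this term is $o(na^2K)$. Thus (A.17) also holds for $G$, with a smaller $c$.

*Step 3: power for $\theta_n/n\le a\le a_*$.* Since $\partial\log\lambda_k/\partial d_l=v_{kl}^2$, each partial derivative of $G$ is at most $\sqrt n$ in modulus. The Poincaré inequality, (A.5) and Lemma 2 give $\operatorname{Var}G(d)\le Cna^2K$. With (A.16) and Step 2,
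$$\frac{q_n-Q}{\sqrt K}\ge c\sqrt K\min\{1,na^2\}-O_P(1+\sqrt n\,a).$$
Here $\sqrt n\,a\le n^{1/40}=o(\sqrt K)$. The first term therefore dominates both the error term and $t_n$, and the test rejects with probability tending to one.

*Step 4: the second criterion.* For every $a\ge0$, the vector $\sigma=\sigma^be^\delta$ satisfies $\sigma_l\le C\sigma_2/l^2$ for $l\ge3$. Applying (A.3) with $L=2$ gives $\lambda_k=\sigma_k(1+O_P(n^{-1/2}))$ for $k=1,2$. By Lemma 1(b),
$$r_1=\sqrt n(\delta_1-\delta_2)+O_P(1).$$
So the second criterion has vanishing size. For $a>a_*$, passing to subsequences leaves three cases.

- If $a\to0$, Lemma 2 gives $r_1/(\sqrt n\,a)\to\xi_1^2-\xi_2^2$ in probability, and $\sqrt n\,a\ge\varepsilon^{-1/4}$.
- If $a\to\infty$, then $\delta_1\ge\log(1+a\xi_1^2)\to\infty$, while $\delta_2\le C$.
- If $a\to a_0\in(0,\infty)$, then $\sigma_l^b/\sigma_1^b\to l^{-2}$, dominated by $Cl^{-2}$. Hence $\delta_1-\delta_2\to\log(x_1/4x_2)$, where $x_1>1>x_2>1/4$ solve $a_0\sum_l\xi_l^2/(l^2x-1)=1$. Given $\xi_3,\xi_4,\dots$, these two equations form a nonsingular linear system for $(\xi_1^2,\xi_2^2)$. The event $x_1=4x_2$ confines this pair to a smooth curve, so it has probability zero.

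In each case $|r_1|>\varepsilon^{-1/8}$ with probability tending to one.

*Step 5: fixed strength.* We have shown that the acceptance probability under $\bar P_{a,b}$ tends to zero uniformly in $a\ge\theta_n/n$ and $b\in\mathcal B$.

Fix $\theta\ge\theta_n$ and put $a=\theta/n$. The mixing law gives mass at least $c$ to $[\theta,\theta(1+n^{-1/2})]$. So some $\theta'$ in this interval has $P_{\theta',b}(\text{accept})\le C\bar P_{a,b}(\text{accept})$.

The models with $\theta$ and $\theta'$ differ only in the scale of one $p$-dimensional Gaussian column. Their likelihood ratio has second moment at most $(1-1/n)^{-p/2}\le C$ under $\theta'$. By the Cauchy–Schwarz inequality,
$$P_{\theta,b}(\text{accept})^2\le C\bar P_{a,b}(\text{accept})\to0$$
uniformly. This proves Theorem 2. ∎
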